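\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\wH}{\widetilde{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Po}{Po}

\title{Eigenvalue counts under smooth disorder of full support: asymptotic underdispersion and a two-moment Poisson criterion}
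\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract} A monotone size-bias coupling forces a count to have variance at most its mean, and to be nearly Poisson when the two are close. Neither conclusion follows from the relaxed condition studied by Daly and Johnson. Eigenvalue counts of random Schr\"odinger matrices satisfy that relaxed condition, and we prove that for them both conclusions hold asymptotically. Let $H=A+\diag(V_1,\ldots,V_n)$, where $A$ is Hermitian and is either deterministic or has independent entries, and the $V_x$ are independent of $A$ and of each other, with a fixed, sufficiently regular, everywhere positive density, such as a Gaussian. The number $W$ of eigenvalues in an interval $J$ then satisfies $\Var(W)\leq\ep W+o(1)(1+n|J|)^2$, uniformly in $A$ and $J$. This gives a law of large numbers on every scale $|J|\gg1/n$. Moreover, if the mean and variance have the same positive limit for a single interval on the scale $1/n$, then the whole local eigenvalue process is asymptotically Poisson. Nothing is assumed about the eigenvectors. The proofs rest on an exact inequality: for Cauchy disorder and deterministic $A$, we have $\Var(W)\leq\ep W$ for every $n$ and $J$.

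\vspace{12pt}

\section{Introduction}

Under negative dependence, the quality of a Poisson approximation can often be read off from two moments. Let $W$ be a non-negative, integer-valued random variable with mean $\lambda>0$, and let $W^*$ have the size-biased law $\pr(W^*=j)=j\pr(W=j)/\lambda$. Extending a theorem of Barbour, Holst and Janson \cite{bhj}, Daly, Lef\`evre and Utev \cite{dlu} showed that the stochastic ordering
\begin{equation}\label{eq:ord}
W^*\leq_{st}W+1
\end{equation}
implies the total variation bound
\begin{equation}\label{eq:bhj}
d_{TV}(\mathcal{L}(W),\Po(\lambda))\leq(1-e^{-\lambda})\left(1-\frac{\Var(W)}{\lambda}\right)\,.
\end{equation}
This has three consequences. The count is underdispersed, meaning that $\Var(W)\leq\lambda$. It obeys a law of large numbers as $\lambda\to\infty$. Finally, it is close to Poisson whenever $\Var(W)/\lambda$ is close to 1.

Following Cook, Goldstein and Johnson \cite{cgj}, Daly and Johnson \cite{dj} studied couplings which give only
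\begin{equation}\label{eq:relaxed}
I_pW^*\leq_{st}W+1\,,
\end{equation}
where $I_p$ is an independent Bernoulli variable with mean $p$. Their bounds are effective for $p$ near 1. For a fixed $p<1$ all three consequences can fail. The zero-inflated Poisson law of \cite[Example 2.4]{dj} is overdispersed and does not concentrate. The uniform law on $\{0,2\}$ satisfies (\ref{eq:relaxed}) with $p=1/2$ and has variance equal to its mean, but is not Poisson.

We consider a setting in which (\ref{eq:relaxed}) arises naturally, with a value of $p$ that need not approach 1. Let
\begin{equation}\label{eq:model}
H=A+\diag(V_1,\ldots,V_n)\,,
\end{equation}
where the $V_x$ are independent with a common density $\rho$ bounded by $\beta$. Throughout, $A$ is \emph{admissible}: it is a Hermitian matrix, independent of $V$, whose entries on and above the diagonal are independent. Every deterministic Hermitian matrix is admissible, and the adjacency matrix of a graph gives the Anderson model on that graph. Let $W=W_J$ count the eigenvalues of $H$ in a bounded interval $J$. An argument of Combes, Germinet and Klein \cite{cgk}, read in terms of size-biasing, gives (\ref{eq:relaxed}) with $p=\ep W/(\beta n|J|)$. It also gives the estimates of Wegner \cite{wegner} and Minami \cite{minami},
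\begin{equation}\label{eq:wm}
\ep W\leq\beta n|J|\,,\qquad\ep[W(W-1)]\leq(\beta n|J|)^2\,.
\end{equation}

Much more is known in particular regimes. Where the eigenvectors are localized, Minami \cite{minami} proved Poisson convergence, and Germinet and Klopp \cite{gk} obtained a detailed description of the counts. See \cite{fz,han} for recent Poisson limits in one dimension, and \cite{weak} for random matrix statistics in finite-volume models at weak disorder. For a general $A$, however, the only second moment bounds we know of are (\ref{eq:wm}) and the bounded differences estimate $\Var(W)\leq n$. These give a law of large numbers only when $|J|\gg n^{-1/2}$, although the eigenvalue spacing is typically of order $1/n$.

We will recover all three consequences of (\ref{eq:bhj}), asymptotically and for every admissible $A$, under the following condition on a density $\rho$ which does not depend on $n$:
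\begin{equation}\label{eq:D}
\rho\in C^2(\RR)\,,\qquad\rho>0\mbox{ everywhere}\,,\qquad\int|\rho''|<\infty\,,\qquad\int\frac{(\rho')^2}{\rho}<\infty\,.
\end{equation}
This holds for Gaussian and Student densities, and for any law convolved with a Gaussian of arbitrarily small fixed variance. It excludes compactly supported laws, such as the uniform. Under (\ref{eq:D}) we prove that
$$
\ep[W(W-1)]\leq(\ep W)^2+o(1)(1+n|J|)^2
$$
as $n\to\infty$, uniformly in $A$ and $J$. Thus the constant $\beta$ in Minami's estimate may be replaced asymptotically by the true density of states, and a law of large numbers holds whenever $n|J|\to\infty$. We also prove that, on the scale $1/n$, the first two moments of a single count with positive limiting mean decide whether the eigenvalue process is asymptotically Poisson. For the Gaussian Anderson model on boxes in $\mathbb{Z}^d$, these results hold in every dimension, at every energy and at every fixed disorder strength. We do not give rates for these limits, and we do not prove the ordering (\ref{eq:ord}) itself.

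Our method is to add a small amount of Cauchy noise to $V$. Lloyd \cite{lloyd} found that the mean of $W$ can be computed exactly under such noise. The main new ingredient here is a convexity property which controls the variance. The general plan of adding noise and then removing it is familiar from the use of Gaussian noise in random matrix universality \cite{ey}, and our comparison of generators is in the spirit of Barbour \cite{b88}.

The paper is arranged as follows. In Section \ref{sec:var} we verify (\ref{eq:relaxed}) and prove an exact variance inequality for Cauchy disorder (Theorem \ref{thm:cauchy}). In Section \ref{sec:general} we obtain underdispersion and the law of large numbers under (\ref{eq:D}) (Theorem \ref{thm:main}). Section \ref{sec:pois} contains the Poisson criterion (Theorem \ref{thm:pois}), and Section \ref{sec:app} gives applications. Two lemmas are proved in the appendices.

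\section{Variance bounds for eigenvalue counts}\label{sec:var}

Write $\xi_1,\ldots,\xi_n$ for the eigenvalues of $H$, and $\psi_1,\ldots,\psi_n$ for orthonormal eigenvectors. The weights $w_{xj}=|\psi_j(x)|^2$ form a doubly stochastic matrix. For $z$ in the upper half-plane $\HH$, let
$$
g_x(z)=\left[(H-z)^{-1}\right]_{xx}=\sum_{j=1}^n\frac{w_{xj}}{\xi_j-z}\,.
$$
Intervals are bounded and have positive length. By interlacing, a Hermitian perturbation of rank $r$ changes $W_J$ by at most $r$. It therefore changes $\tr f(H)$ by at most $r\sup f$ if $f\geq0$ is unimodal. We write $\|\cdot\|_k$ for $L^k$ norms, $\sd$ for standard deviation, and $\mathrm{TV}(f)$ for the total variation of a function $f$.

\subsection{A relaxed monotone coupling}

\begin{lemma}\label{lem:coupling}
In the model (\ref{eq:model}), suppose that $\rho\leq\beta$. For any non-decreasing $f\geq0$,
\begin{equation}\label{eq:coupling}
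\ep[Wf(W)]\leq\beta n|J|\,\ep f(W+1)\,.
\end{equation}
Hence (\ref{eq:wm}) holds, and if $\ep W>0$ then (\ref{eq:relaxed}) holds with $p=\ep W/(\beta n|J|)$. Moreover, for any integrable $f$ of bounded variation,
\begin{equation}\label{eq:moment}
\|\tr f(H)\|_4\leq C\left(n\|f\|_1+\mathrm{TV}(f)\right)\,,
\end{equation}
where $C$ depends only on $\beta$.
\end{lemma}
The proof, which is essentially that of \cite{cgk}, is given in Appendix \ref{app:coupling}.

\subsection{An exact inequality for Cauchy disorder}

Let $P_t$ denote convolution with the Cauchy density $t/(\pi(y^2+t^2))$ of scale $t$. Let $Y(t)$ be a vector of $n$ independent Cauchy processes with this semigroup, started at zero. Given a Hermitian matrix $H_0$, put $H_t=H_0+\diag Y(t)$. With $\Pi_x$ the projection onto coordinate $x$, this process has generator
$$
\GG\Phi(H)=\sum_{x=1}^n\int_0^\infty\left[\Phi(H+v\Pi_x)+\Phi(H-v\Pi_x)-2\Phi(H)\right]\frac{dv}{\pi v^2}\,.
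$$
We write $\GG_1$ for the case $n=1$. We apply $\GG$ only to bounded functions with two bounded, continuous derivatives in the diagonal entries, for which Dynkin's formula is valid. For these, $\GG(\Phi^2)=2\Phi\GG\Phi+\Gamma(\Phi)$, where
$$
\Gamma(\Phi)(H)=\sum_{x=1}^n\int_\RR\left[\Phi(H+v\Pi_x)-\Phi(H)\right]^2\frac{dv}{\pi v^2}\,.
$$

For $z\in\HH$, the resolvent $(H_t-z)^{-1}$ is bounded and analytic in each $Y_x(t)$ on the closed lower half-plane. For deterministic $H_0$, its mean is therefore found by setting each $Y_x(t)=-it$. This gives Lloyd's formula \cite{lloyd}: for bounded Borel $f$,
\begin{equation}\label{eq:lloyd}
\ep\tr f(H_t)=\tr(P_tf)(H_0)\,.
\end{equation}
In particular, $\GG\tr f=\tr\GG_1f$ when $f$, $f'$ and $f''$ are bounded and continuous.

Next we describe the jumps. For $\zeta\in\HH$, let $F_\zeta(\tau)=\pi^{-1}\arg(\zeta-\tau)$. This is the distribution function of the Cauchy law with centre $\re\zeta$ and scale $\im\zeta$. We have the rank-one identity
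\begin{equation}\label{eq:det}
\frac{\det(H+v\Pi_x-z)}{\det(H-z)}=1+vg_x(z)\,.
\end{equation}
Taking arguments continuously in $v$, and setting $\tau=-1/v$, gives
\begin{equation}\label{eq:jump}
\tr F_z(H+v\Pi_x)-\tr F_z(H)=F_{g_x(z)}(\tau)-\II(\tau>0)\,.
\end{equation}
This is a form of Krein's spectral shift formula; see \cite{aw} for related appearances of the Cauchy law. Under this substitution the measure $dv/v^2$ becomes $d\tau$. If $J$ has endpoints $a<b$, then $P_s\II_J=F_{a+is}-F_{b+is}$ for $s>0$, and so
\begin{equation}\label{eq:gamma}
\Gamma(\tr P_s\II_J)=\sum_{x=1}^nR\big(g_x(a+is),g_x(b+is)\big)\,,\qquad R(\zeta,\zeta')=\frac1\pi\int_\RR(F_\zeta-F_{\zeta'})^2\,d\tau\,.
\end{equation}
The function $R$ is the Cram\'er distance between two Cauchy laws, up to normalisation. It satisfies $R(c+r\zeta,c+r\zeta')=rR(\zeta,\zeta')$ for $c\in\RR$ and $r>0$.

Let $\overline{\RR}=\RR\cup\{\infty\}$ be the one-point compactification. For a finite, non-zero measure $\kappa$ on $\overline{\RR}$, define
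$$
g_\kappa(z)=\int k_\xi(z)\,\kappa(d\xi)\,,\qquad k_\xi(z)=\frac{1+\xi z}{\xi-z}\,,\qquad k_\infty(z)=z\,.
$$
Each $k_\xi$ is a M\"obius map of $\HH$ onto itself which fixes $i$.

\begin{lemma}\label{lem:convex}
For distinct $z,z'\in\HH$,
$$
R\big(g_\kappa(z),g_\kappa(z')\big)\leq\int R\big(k_\xi(z),k_\xi(z')\big)\,\kappa(d\xi)\,,
$$
with equality if and only if $\kappa$ is concentrated at one point.
\end{lemma}
\begin{proof}
Put $d=\re(\zeta-\zeta')$, $y=\im\zeta$, $y'=\im\zeta'$ and $h=y+y'$. By Plancherel's theorem,
\begin{align*}
\pi^2R(\zeta,\zeta')&=\int_0^\infty\frac{e^{-2yt}+e^{-2y't}-2e^{-ht}}{t^2}\,dt+2\int_0^\infty e^{-ht}\,\frac{1-\cos(td)}{t^2}\,dt\\
&=2y\log\frac{2y}{h}+2y'\log\frac{2y'}{h}+2\int_0^d\arctan\frac{t}{h}\,dt=2h\,\Upsilon\left(\frac{y}{h},\frac{d}{h}\right)\,,
\end{align*}
where
$$
\Upsilon(q,r)=q\log(2q)+(1-q)\log(2-2q)+\int_0^r\arctan t\,dt
$$
is strictly convex on $(0,1)\times\RR$. Let $(d_\xi,y_\xi,h_\xi)$ be the values of $(d,y,h)$ for the pair $(k_\xi(z),k_\xi(z'))$. Their $\kappa$-integrals are the values for the pair $(g_\kappa(z),g_\kappa(z'))$. The claimed bound is therefore Jensen's inequality for the probability measure proportional to $h_\xi\,\kappa(d\xi)$.

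Equality holds exactly when $(y_\xi/h_\xi,d_\xi/h_\xi)$ is constant $\kappa$-almost everywhere. Suppose that this vector takes the same value at $\xi$ and $\xi'$. Then $k_\xi$ and $c+rk_{\xi'}$ agree at $z$ and $z'$, for some $c\in\RR$ and $r>0$. These M\"obius maps have real coefficients, so they also agree at $\bar z$, and hence everywhere. Comparing poles gives $\xi=\xi'$.
\end{proof}

For a functional $Q$ of $\kappa$ which is homogeneous of degree one, write
$$
Q^\sharp(\kappa)=\int Q(\delta_\xi)\,\kappa(d\xi)-Q(\kappa)\,.
$$
We use this first with $Q_s(\kappa)=R(g_\kappa(a+is),g_\kappa(b+is))$ and the measures
$$
\kappa_x=\sum_{j=1}^n\frac{w_{xj}}{1+\xi_j^2}\,\delta_{\xi_j}\,.
$$
The difference $g_x-g_{\kappa_x}$ is a real constant, and $\sum_xw_{xj}=1$. Hence (\ref{eq:gamma}) becomes
\begin{equation}\label{eq:gap}
\Gamma(\tr P_s\II_J)(H)=\tr q_s(H)-D_s(H)\,,\qquad q_s(\xi)=\frac{Q_s(\delta_\xi)}{1+\xi^2}\,,\qquad D_s(H)=\sum_{x=1}^nQ_s^\sharp(\kappa_x)\,.
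\end{equation}
By Lemma \ref{lem:convex}, $D_s(H)\geq0$. Equality holds if and only if every coordinate vector is an eigenvector, that is, $H$ is diagonal.

\begin{theorem}\label{thm:cauchy}
Let $A$ be a deterministic Hermitian matrix with eigenvalues $\alpha_1,\ldots,\alpha_n$, and let the $V_x$ be independent, centred Cauchy variables of scale $\gamma$. Put $p_j=P_\gamma\II_J(\alpha_j)$ and $H_0=A$. Then $\ep W=\sum_jp_j$ and
\begin{equation}\label{eq:exact}
\Var(W)=\sum_{j=1}^np_j(1-p_j)-\int_0^\gamma\ep D_s(H_{\gamma-s})\,ds\,.
\end{equation}
In particular, $\Var(W)\leq\sum_jp_j(1-p_j)$, with equality if and only if $A$ is diagonal.
\end{theorem}
\begin{proof}
We may take $H=H_\gamma$. By (\ref{eq:lloyd}), $M_t=\tr(P_{\gamma-t}\II_J)(H_t)$ is a bounded martingale with $M_0=\sum_jp_j$. Almost surely, there is no jump at time $\gamma$ and neither endpoint of $J$ is an eigenvalue of $H_\gamma$. Hence $M_t\to W$ as $t\uparrow\gamma$. Dynkin's formula, followed by (\ref{eq:gap}) and (\ref{eq:lloyd}), gives
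$$
\Var(W)=\int_0^\gamma\ep\,\Gamma(\tr P_s\II_J)(H_{\gamma-s})\,ds=\int_0^\gamma\Big\{\sum_{j=1}^nP_{\gamma-s}q_s(\alpha_j)-\ep D_s(H_{\gamma-s})\Big\}\,ds\,.
$$
Apply the same identity to the $1\times1$ matrix $\alpha_j$, for which $D_s=0$ and $W$ is Bernoulli with mean $p_j$. This shows that $\int_0^\gamma P_{\gamma-s}q_s(\alpha_j)\,ds=p_j(1-p_j)$, and (\ref{eq:exact}) follows. Finally, $H_t$ is diagonal if and only if $A$ is.
\end{proof}

\begin{remark}
Lloyd's formula says that $W$ has the mean it would have if each eigenvalue of $A$ received an independent Cauchy displacement. Theorem \ref{thm:cauchy} says that independent displacements also give the largest possible variance. Since $\ep W^*=\ep W+\Var(W)/\ep W$, it implies that $\ep W^*\leq\ep W+1$, which is (\ref{eq:ord}) in expectation.
\end{remark}

\subsection{Models contaminated with Cauchy noise}

An admissible matrix may itself contain arbitrary independent diagonal disorder. The next bound therefore applies to any such disorder with added Cauchy noise.

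\begin{corollary}\label{cor:noise}
If $A$ is admissible and the $V_x$ are centred Cauchy variables of scale $\gamma$, then
$$
\Var(W)\leq\ep W+\frac{n|J|^2}{\pi^2\gamma^2}\,.
$$
\end{corollary}
\begin{proof}
Theorem \ref{thm:cauchy} gives $\ep\Var(W|A)\leq\ep W$ and $\ep[W|A]=\tr(P_\gamma\II_J)(A)$. The function $P_\gamma\II_J$ is unimodal and at most $|J|/(\pi\gamma)$. Changing one of the $n$ independent vectors $(A_{xy})_{y\leq x}$ is a perturbation of rank at most two, so it changes $\ep[W|A]$ by at most $c=2|J|/(\pi\gamma)$. The Efron--Stein inequality gives $\Var(\ep[W|A])\leq nc^2/4$.
\end{proof}

\section{Underdispersion and a law of large numbers}\label{sec:general}

From now on we assume (\ref{eq:D}). This makes $\rho'$ integrable, so $\beta=\sup\rho$ is finite. In this section, $C$ denotes constants which depend only on $\rho$. Integration by parts and the Cauchy--Schwarz inequality show that, for bounded $\Phi$ with bounded, continuous derivatives,
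\begin{equation}\label{eq:fisher}
\left|\frac{d}{dy}\ep\Phi(H-y)\right|=\left|\ep\Big[\Phi(H-y)\sum_{x=1}^n\frac{\rho'}{\rho}(V_x)\Big]\right|\leq C\sqrt n\,\|\Phi(H-y)\|_2\,.
\end{equation}

\subsection{Removing the noise}

A Gaussian law has no Cauchy component. The following lemma provides a substitute, and is the reason that we require $\rho$ to have full support.

\begin{lemma}\label{lem:density}
The function $\sigma=\GG_1\rho$ is integrable, and $P_t\rho=\rho+t\sigma+o(t)$ in $L^1$ as $t\to0$. Furthermore:
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ we may write $\sigma=\theta\rho+r$, where $\theta$ is bounded, $\int\theta\rho=\int r=0$ and $\|r\|_1\leq\epsilon$.
\item[(ii)] For each $K$, we have $\sup_{t\leq K/n}d_{TV}\big(\rho^{\otimes n},(P_t\rho)^{\otimes n}\big)\to0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
$$
\frac{P_t\rho-\rho}{t}=\int_0^\infty\frac{\rho(\cdot+v)+\rho(\cdot-v)-2\rho}{\pi(v^2+t^2)}\,dv\,,
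$$
and the numerator has $L^1$ norm at most $\min\{4,v^2\|\rho''\|_1\}$. Dominated convergence gives the first statement, and also $\int\sigma=0$.

For (i), put $\theta_L=(\sigma/\rho)\II(|\sigma|\leq L\rho)$. Since $\rho>0$, we have $\theta_L\rho\to\sigma$ in $L^1$ as $L\to\infty$. Take $\theta=\theta_L-\int\theta_L\rho$ with $L$ large.

For (ii), compare both $\rho$ and $P_t\rho$ with $\rho(1+t\theta)$, which is a density for small $t$. This gives
$$
\int\left(\sqrt{P_t\rho}-\sqrt\rho\right)^2\leq2t^2\|\theta\|_\infty^2+2\|P_t\rho-\rho(1+t\theta)\|_1\leq2\epsilon t+o(t)\,.
$$
As $\epsilon$ is arbitrary, the left-hand side is $o(t)$. The squared total variation distance between the product laws is at most $n$ times this quantity.
\end{proof}

We will study the smoothed count
$$
m(z)=\frac1n\tr(H-z)^{-1}\,,\qquad u(z)=\im m(z)\,,\qquad v_n(\eta)=\sup_A\Var(u(i\eta))\,,
$$
where the supremum is over admissible $A$. Shifting $A$ by a multiple of the identity shows that $\Var(u(y+i\eta))\leq v_n(\eta)$ for all real $y$. By (\ref{eq:moment}),
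\begin{equation}\label{eq:u4}
\|u(y+i\eta)\|_4\leq C\qquad\mbox{for }\eta\geq1/n\,.
\end{equation}

The remainder $r$ in Lemma \ref{lem:density} produces an error of order $\epsilon$ on each dyadic scale between $1/n$ and $n^{-1/2}$. There are of order $\log n$ such scales. The next lemma, proved in Appendix \ref{app:scales}, shows that these errors do not accumulate. Given $0<\eta_0<\eta_1$, write
$$
\langle f\rangle_\eta=\int_\RR f(y+i\eta)\frac{\eta_1\,dy}{\pi(y^2+\eta_1^2)}\,.
$$

\begin{lemma}\label{lem:scales}
Let $m$ be analytic on $\HH$ and bounded on $\{\im z\geq\eta_0\}$, and let $\Xi$ be analytic on $\HH$ with $|\im\Xi|\leq\pi$. Then, for an absolute constant $C$,
$$
\left|\int_{\eta_0}^{\eta_1}\langle\im m\,\im\Xi'\rangle_\eta\,d\eta\right|\leq C\,\langle(\im m)^2\rangle_{\eta_0}^{1/2}\,.
$$
\end{lemma}

\begin{proposition}\label{prop:local}
Under (\ref{eq:D}), $\limsup_{n\to\infty}v_n(K/n)\leq C/K$ for every $K\geq1$.
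\end{proposition}
\begin{proof}
Fix $\epsilon,\delta\in(0,1)$, and take $\theta$ and $r$ from Lemma \ref{lem:density}(i). Put $\eta_0=K/n$ and $\eta_1=\delta/\sqrt n$, with $n$ large enough that $\eta_0<\eta_1$.

\emph{Step 1: $v_n(\eta_1)\to0$.} Let $\gamma=L/\sqrt n$, with $L$ fixed. For large $n$, the function $\rho(1-\gamma\theta)$ is a density bounded by $2\beta$, and
$$
P_\gamma[\rho(1-\gamma\theta)]=\rho+\gamma r+o(\gamma)\quad\mbox{in }L^1\,.
$$
Let $V'_x$ have the density on the left. We may couple it with $V_x$, independently over $x$ and of $A$, so that $\pr(V_x\neq V'_x)\leq\epsilon\gamma$ for large $n$. Write $W'_J$ and $\hat u$ for the analogues of $W_J$ and $u$ built from $V'$. Corollary \ref{cor:noise} and (\ref{eq:wm}) give
$$
\sd(W'_J)\leq(2\beta n|J|)^{1/2}+\frac{\sqrt n\,|J|}{\pi\gamma}\,.
$$
Now $\hat u(i\eta_1)=n^{-1}\int_0^{1/\eta_1}W'_{J(h)}\,dh$, where $J(h)=\{y:\eta_1/(y^2+\eta_1^2)>h\}$. These intervals satisfy $|J(h)|\leq2(\eta_1/h)^{1/2}$ and $\int|J(h)|\,dh=\pi$. Minkowski's inequality therefore gives $\sd(\hat u(i\eta_1))\leq C(n\eta_1)^{-1/2}+1/L$.

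Each $x$ with $V_x\neq V'_x$ changes $u(i\eta_1)$ by at most $1/(n\eta_1)$, and the number of such $x$ has $L^2$ norm at most $1+\epsilon n\gamma$. Hence
$$
\limsup_{n\to\infty}v_n(\eta_1)^{1/2}\leq\frac1L+\frac{\epsilon L}{\delta}\,.
$$
The left-hand side depends on neither $\epsilon$ nor $L$, so it is zero.

\emph{Step 2: from $\eta_1$ down to $\eta_0$.} Let $z=y+i\eta$ with $\eta_0\leq\eta\leq\eta_1$. By (\ref{eq:lloyd}), $\GG u=\partial_\eta u$, so $\GG(u^2)=\partial_\eta(u^2)+\Gamma(u)$. Write $u^{x,v}$ for $u$ with $V_x$ replaced by $v$. Moving $\GG_1$ onto the density of each $V_x$ gives $\ep\GG(u^2)=\sum_x\int\ep(u^{x,v})^2\sigma(v)\,dv$. Since $\sigma=\theta\rho+r$ and $\int r=0$,
\begin{equation}\label{eq:flow}
\partial_\eta\ep u^2=-\ep\Gamma(u)+\ep\Big[u^2\sum_x\theta(V_x)\Big]+\sum_x\int\ep\big[(u^{x,v})^2-u^2\big]r(v)\,dv\,.
\end{equation}
We apply $\langle\cdot\rangle_\eta$ to (\ref{eq:flow}), integrate over $\eta\in[\eta_0,\eta_1]$, and bound the three terms in turn.

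Differentiating the logarithm of (\ref{eq:det}) shows that adding $-\tau^{-1}\Pi_x$ to $H$ changes $m$ by $-n^{-1}g_x'/(g_x-\tau)$. As $|g_x'|\leq\eta^{-1}\im g_x$,
$$
\Gamma(u)\leq\frac{1}{\pi n^2}\sum_x\int_\RR\frac{|g_x'|^2}{|g_x-\tau|^2}\,d\tau=\frac1{n^2}\sum_x\frac{|g_x'|^2}{\im g_x}\leq\frac{u}{n\eta^2}\,.
$$
By (\ref{eq:u4}), the first term contributes at most $C/K$ in absolute value.

The variables $\theta(V_x)$ are independent and centred, so the second term is at most $C\sqrt n\|\theta\|_\infty$ in absolute value. It contributes at most $C\delta\|\theta\|_\infty$.

For the third term, (\ref{eq:det}) gives $u^{x,v}-u=n^{-1}\im\Xi_{x,v}'$, where
$$
\Xi_{x,v}(z)=-\log\big(1+(v-V_x)g_x(z)\big)\,.
$$
This function is analytic on $\HH$ with $|\im\Xi_{x,v}|\leq\pi$, so $|\Xi_{x,v}'|\leq C/\eta$. We have
$$
(u^{x,v})^2-u^2=\frac2n\,u\im\Xi_{x,v}'+\frac1{n^2}(\im\Xi_{x,v}')^2\,.
$$
The last summand contributes at most $C\epsilon/K$. To the other we apply Lemma \ref{lem:scales}, for each $x$, each $v$ and each realisation of $H$. It contributes at most $C\|r\|_1\ep\langle u^2\rangle_{\eta_0}^{1/2}\leq C\epsilon$. Altogether,
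\begin{equation}\label{eq:second}
\langle\ep u^2\rangle_{\eta_0}\leq\langle\ep u^2\rangle_{\eta_1}+C\left(K^{-1}+\delta\|\theta\|_\infty+\epsilon\right)\,.
\end{equation}

It remains to remove the averaging. By (\ref{eq:fisher}) and (\ref{eq:u4}), for $k=1,2$ and $\eta\geq\eta_0$,
$$
\left|\ep u(y+i\eta)^k-\ep u(i\eta)^k\right|\leq C\min\{1,\sqrt n|y|\}\leq C(\sqrt n|y|)^{1/2}\,.
$$
The mean of the right-hand side under a centred Cauchy law of scale at most $\eta_1$ is at most $C\sqrt\delta$. So the averages in (\ref{eq:second}) may be replaced by the values at $y=0$, with error $C\sqrt\delta$. Also, $u(i\eta_1)$ is the Cauchy average of $u(\cdot+i\eta_0)$ at scale $\eta_1-\eta_0$, so $|\ep u(i\eta_1)-\ep u(i\eta_0)|\leq C\sqrt\delta$. Therefore
$$
v_n(\eta_0)\leq v_n(\eta_1)+C\left(K^{-1}+\delta\|\theta\|_\infty+\sqrt\delta+\epsilon\right)\,.
$$
Let $n\to\infty$ using Step 1, then $\delta\to0$, and finally $\epsilon\to0$.
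\end{proof}

\subsection{An underdispersion theorem}

We now work on the scale $1/n$. Given any sequence of admissible matrices $A=A_n$ and real numbers $E_n$, put
$$
\wH_0=n(H-E_n)\,,\qquad\wH_t=\wH_0+\diag Y(t)\,,
$$
with $Y$ independent of all else. Then $n^{-1}\wH_t$ is of the form (\ref{eq:model}), with density $P_{t/n}\rho\leq\beta$. From (\ref{eq:moment}) and Lemma \ref{lem:density}(ii), for each fixed $K$,
\begin{equation}\label{eq:rescaled}
\|\tr f(\wH_t)\|_4\leq C\left(\|f\|_1+\mathrm{TV}(f)\right)\,,\qquad\sup_{t\leq K}d_{TV}\big(\mathcal{L}(\wH_t),\mathcal{L}(\wH_0)\big)\to0\,.
\end{equation}
For integrable $f$ we have $\tr(P_Kf)(\wH_0)=\pi^{-1}\int f(y)\,u\big(E_n+(y+iK)/n\big)\,dy$, and so
\begin{equation}\label{eq:smooth}
\Var\big(\tr(P_Kf)(\wH_0)\big)\leq\|f\|_1^2\,v_n(K/n)\,.
\end{equation}
For an interval $B$, write $W(t)=\tr\II_B(\wH_t)$, and let $Q_s$ and $D_s$ be defined using $B$ in place of $J$. Applying Theorem \ref{thm:cauchy} conditionally on $\wH_0$, and then (\ref{eq:smooth}), we obtain
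\begin{equation}\label{eq:key}
\Var(W(K))+\int_0^K\ep D_s(\wH_{K-s})\,ds\leq\ep W(K)+|B|^2v_n(K/n)\,.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho$ satisfy (\ref{eq:D}). There is a sequence $\omega_n\to0$, depending only on $\rho$, such that for every admissible $n\times n$ matrix $A$ and every interval $J$,
\begin{equation}\label{eq:main}
\Var(W_J)\leq\ep W_J+\omega_n(1+n|J|)^2\,.
\end{equation}
In particular, for any admissible matrices $A_n$ and intervals $J_n$ with $n|J_n|\to\infty$,
$$
\frac{W_{J_n}-\ep W_{J_n}}{n|J_n|}\to0\quad\mbox{in }L^2\,.
$$
\end{theorem}
\begin{proof}
Let $\omega_n$ be the smallest non-negative number for which (\ref{eq:main}) holds. It is finite by (\ref{eq:wm}). If $\omega_n$ does not tend to zero, then along a subsequence there are $A_n$ and $J_n$ with
\begin{equation}\label{eq:contra}
\Var(W_{J_n})-\ep W_{J_n}\geq c(1+n|J_n|)^2
\end{equation}
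for some $c>0$. Take $E_n=0$ and $B=nJ_n$, so that $W_{J_n}=W(0)$. Passing to a further subsequence, $|B|$ is either bounded or tends to infinity.

If $|B|$ is bounded, then (\ref{eq:rescaled}) shows that the first two moments of $W(K)$ and $W(0)$ differ by $o(1)$. By (\ref{eq:key}) and Proposition \ref{prop:local}, $\Var(W(0))-\ep W(0)\leq C|B|^2/K+o(1)$. This contradicts (\ref{eq:contra}) for large $K$.

If $|B|\to\infty$, let $f=\II_B-P_K\II_B$. Then $\mathrm{TV}(f)\leq4$ and
$$
\|f\|_1\leq2\,\ep\min\{|B|,|Y_1(K)|\}\leq C\sqrt{K|B|}\,.
$$
By (\ref{eq:rescaled}) and (\ref{eq:smooth}), $\sd(W(0))\leq|B|v_n(K/n)^{1/2}+C(\sqrt{K|B|}+1)$. Hence $\limsup|B|^{-2}\Var(W(0))\leq C/K$, which again contradicts (\ref{eq:contra}) for large $K$.

The last statement follows from (\ref{eq:main}) and (\ref{eq:wm}).
\end{proof}

\begin{example}
If $A=0$, then $W$ is binomial and $\Var(W)=\ep W-(\ep W)^2/n$. So the coefficient of $\ep W$ in (\ref{eq:main}) cannot be reduced. Even here, for a short interval around $E$, Lemma \ref{lem:coupling} gives only $p\approx\rho(E)/\beta$.
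\end{example}

\section{A Poisson approximation theorem}\label{sec:pois}

We now consider near equality in (\ref{eq:main}). It forces the terms $D_s$ in (\ref{eq:key}) to be small. We will deduce that the eigenvalues of $\wH_t$ move almost as independent Cauchy processes do, which leads to a Poisson limit.

\begin{theorem}\label{thm:pois}
Let $\rho$ satisfy (\ref{eq:D}), let the matrices $A_n$ be admissible, and let $E_n\in\RR$. Define the point process $\mathcal{X}_n=\sum_j\delta_{n(\xi_j-E_n)}$. Fix one interval $B$, and suppose that $\ep\mathcal{X}_n(B)\to\lambda>0$. The following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\Var(\mathcal{X}_n(B))\to\lambda$;
\item[(ii)] $d_{TV}(\mathcal{L}(\mathcal{X}_n(B)),\Po(\lambda))\to0$;
\item[(iii)] $\mathcal{X}_n$ converges in distribution, in the vague topology, to the Poisson process on $\RR$ with constant intensity $\nu=\lambda/|B|$.
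\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i) because fourth moments are bounded. We assume (i) and prove (iii). Constants may now depend on $B$.

\emph{Step 1: the intensity.} The mean measure of $\mathcal{X}_n$ has a density bounded by $\beta$. By (\ref{eq:fisher}) and (\ref{eq:rescaled}), for smooth, compactly supported $f$, the derivative of $\ep\tr f(\wH_0-y)$ in $y$ is $O(n^{-1/2})$, uniformly in $y$. Every weak-$*$ limit point of these densities is therefore constant, and the constant must be $\nu$. Thus
\begin{equation}\label{eq:intensity}
\ep\tr f(\wH_0)\to\nu\int f\qquad\mbox{for every }f\in L^1\,.
\end{equation}

\emph{Step 2: near equality in Lemma \ref{lem:convex}.} By (\ref{eq:rescaled}) and (i), $\Var(W(K))-\ep W(K)\to0$. So (\ref{eq:key}) and Proposition \ref{prop:local} give, for $K\geq2$,
$$
\limsup_{n\to\infty}\int_1^2\ep D_s(\wH_{K-s})\,ds\leq\frac CK\,.
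$$
For $s\in[1,2]$ we have $0\leq D_s(\wH_t)\leq\tr q_s(\wH_t)\leq C\tr(1+\wH_t^2)^{-1}$, which is bounded in $L^4$. By (\ref{eq:rescaled}), we may replace $\wH_{K-s}$ by $\wH_t$ for any fixed $t$. Letting $K\to\infty$, and writing $\overline Q=\int_1^2Q_s\,ds$, we obtain
$$
\ep\sum_x\overline Q^\sharp(\kappa_x^t)\to0\,,
$$
where $\kappa_x^t$ denotes the measure $\kappa_x$ for the matrix $\wH_t$.

Let $S$ be any functional which is homogeneous of degree one and weakly continuous on the compact set of probability measures on $\overline\RR$. On this set, $S^\sharp$ is continuous and vanishes at point masses. By Lemma \ref{lem:convex}, $\overline Q^\sharp$ is continuous, non-negative, and vanishes only at point masses. So $\overline Q^\sharp$ is bounded away from zero on the compact set $\{|S^\sharp|\geq\epsilon\}$. By homogeneity,
$$
|S^\sharp(\kappa)|\leq\epsilon\,\kappa(\overline\RR)+C_{\epsilon,S}\,\overline Q^\sharp(\kappa)
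$$
for all $\kappa$. Since $\sum_x\kappa_x^t(\overline\RR)=\tr(1+\wH_t^2)^{-1}$ has bounded mean, it follows that
\begin{equation}\label{eq:all}
\ep\sum_x|S^\sharp(\kappa_x^t)|\to0\qquad\mbox{for every such }S\mbox{ and every fixed }t\,.
\end{equation}

\emph{Step 3: comparison with independent motions.} Fix $K\geq1$ and a smooth, compactly supported $f$ with $0\leq f<1$. For $0\leq s\leq K$, put
$$
\phi_s=\log(1-P_sf)\,,\qquad\Psi_s(H)=\exp\{\tr\phi_s(H)\}\in(0,1]\,.
$$
The function $\phi_s$ is smooth, vanishes at infinity and satisfies $|\phi_s'(y)|\leq C'/(1+y^2)$. Here and below, $C'$ denotes constants which may also depend on $f$ and $K$. We have $\tr\phi_s(H)=\int\phi_s'(y)\tr F_{y+i0}(H)\,dy$ and $\int\phi_s'=0$. So by (\ref{eq:jump}), adding $-\tau^{-1}\Pi_x$ to $H$ changes $\tr\phi_s(H)$ by $\Delta_s(g_x,\tau)$, where
$$
\Delta_s(g,\tau)=\int_\RR\phi_s'(y)F_{g(y+i0)}(\tau)\,dy\,.
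$$
In this formula $F_{g(y+i0)}(\tau)$ means the boundary value of the harmonic function $z\mapsto F_{g(z)}(\tau)\in(0,1)$. Define
$$
S_s(\kappa)=\frac1\pi\int_\RR\left(e^{\Delta_s(g_\kappa,\tau)}-1-\Delta_s(g_\kappa,\tau)\right)d\tau\,.
$$
An affine change of the variable $\tau$ shows that $S_s$ is homogeneous of degree one, and is unchanged when a real constant is added to $g_\kappa$.

We check continuity. If $\kappa$ is a probability measure, then $g_\kappa(i)=i$. The Poisson formula then shows that $F_{g_\kappa(y+i0)}(\tau)$ has mean $F_i(\tau)$ when $y$ is standard Cauchy. Using $\int\phi_s'=0$ again,
$$
|\Delta_s(g_\kappa,\tau)|\leq C'\min\{F_i(\tau),1-F_i(\tau)\}\leq\frac{C'}{1+|\tau|}\,.
$$
Weak convergence of $\kappa$ gives pointwise convergence of the bounded harmonic functions $F_{g_\kappa(z)}(\tau)$. Their boundary values then converge weak-$*$, since Poisson kernels span a dense subspace of $L^1$. Thus $\Delta_s(g_\kappa,\tau)$ is continuous in $\kappa$, and by dominated convergence so is $S_s$. We also have $|S_s(\kappa)|\leq C'\kappa(\overline\RR)$ for all $s\leq K$.

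By (\ref{eq:lloyd}),
$$
(\GG-\partial_s)\Psi_s=\Psi_s\Big\{\tr(\GG_1\phi_s-\partial_s\phi_s)+\sum_xS_s(\kappa_x)\Big\}\,.
$$
When $n=1$ the left-hand side vanishes, because then $\Psi_s=1-P_sf$. This identifies $(\GG_1\phi_s-\partial_s\phi_s)(\xi)$ as $-S_s(\delta_\xi)/(1+\xi^2)$. For general $n$ we therefore have $(\GG-\partial_s)\Psi_s=-\Psi_s\sum_xS_s^\sharp(\kappa_x)$. Dynkin's formula, (\ref{eq:all}) and dominated convergence now give
\begin{equation}\label{eq:compare}
\left|\ep\Psi_0(\wH_K)-\ep\Psi_K(\wH_0)\right|\leq\int_0^K\ep\sum_x|S_s^\sharp(\kappa_x^{K-s})|\,ds\to0\,.
\end{equation}

\emph{Step 4: conclusion.} By (\ref{eq:rescaled}), $\ep\Psi_0(\wH_K)-\ep\Psi_0(\wH_0)\to0$. Let $T=\tr(P_Kf)(\wH_0)$. For $p_j\in[0,1]$ we have $|\prod_j(1-p_j)-e^{-\sum_jp_j}|\leq\sum_jp_j^2$, so
$$
|\Psi_K(\wH_0)-e^{-T}|\leq\frac{\|f\|_1}{\pi K}\,T\,.
$$
By (\ref{eq:intensity}), $\ep T\to\nu\int f$. By (\ref{eq:smooth}) and Proposition \ref{prop:local}, $\limsup\Var(T)\leq C\|f\|_1^2/K$. Combining these facts with (\ref{eq:compare}), and letting $n\to\infty$ and then $K\to\infty$, we find that
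$$
\ep\prod_j\big\{1-f(n(\xi_j-E_n))\big\}=\ep\Psi_0(\wH_0)\to\exp\Big(-\nu\int f\Big)\,.
$$
This is convergence of the Laplace functional at $-\log(1-f)$, which may be any smooth, non-negative function of compact support. Since the intensities are bounded, it extends to continuous test functions, and (iii) follows.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The Anderson model on graphs of bounded degree}

Theorem \ref{thm:main} is most informative when $\ep W_J$ is of order $n|J|$. On graphs of bounded degree this is the case on any bounded range of energies. Lower bounds of this kind go back to \cite{wegner}; we include a short argument.

\begin{proposition}\label{prop:anderson}
Let $\rho$ satisfy (\ref{eq:D}), and let $A_n$ be the adjacency matrix of a graph with $n$ vertices and degrees at most a fixed $d\geq1$. For each $L>0$ there is $c=c(\rho,d,L)>0$ such that $\ep W_J\geq cn|J|$ for all $J\subseteq[-L,L]$. Consequently:
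\begin{enumerate}
\item[(i)] If $J_n\subseteq[-L,L]$ and $n|J_n|\to\infty$, then $W_{J_n}/\ep W_{J_n}\to1$ in $L^2$.
\item[(ii)] For every $E\in(-L,L)$ and $t>0$,
$$
\limsup_{n\to\infty}\pr\Big(\min_j|\xi_j-E|>\frac tn\Big)\leq\frac1{2ct}\,.
$$
\end{enumerate}
\end{proposition}
\begin{proof}
We use the notation of Appendix \ref{app:coupling}. Fix a vertex $x$ and a point $y\in[-L,L]$, and let $N$ be the set of neighbours of $x$. Almost surely, every principal submatrix of $H-y$ is invertible. By the Schur complement formula, the block of $(H^{(x)}-y)^{-1}$ indexed by $N$ is $(M+\diag(V_k:k\in N))^{-1}$, where $M$ is Hermitian and independent of $(V_k:k\in N)$.

By (\ref{eq:wm}), applied conditionally on $M$, this block has norm at most $4\beta d$ with probability at least $1/2$. On that event, $|s_x(y)|\leq L+4\beta d^2$. So (\ref{eq:average}) gives the lower bound, with
$$
c=\tfrac12\min\{\rho(v):|v|\leq L+4\beta d^2\}\,.
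$$
Part (i) now follows from Theorem \ref{thm:main}. For (ii), apply that theorem to $J=[E-t/n,E+t/n]$ and use $\pr(W=0)\leq\Var(W)/(\ep W)^2$.
\end{proof}

\begin{remark}
The second moment method with (\ref{eq:wm}) shows only that the probability in (ii) is bounded away from 1. It is the passage from $\beta$ to the true density of states which makes the bound tend to zero as $t\to\infty$.
\end{remark}

\subsection{Local limits and band matrices}

Our results also restrict the possible local limits in models where those limits have not been identified.

\begin{corollary}\label{cor:limits}
Let $\rho$ satisfy (\ref{eq:D}), let the $A_n$ be admissible, and let $\mathcal{X}$ be any subsequential limit of the processes $\mathcal{X}_n$. Then either $\mathcal{X}$ is a Poisson process of constant (possibly zero) intensity, or
$$
\Var(\mathcal{X}(B))<\ep\mathcal{X}(B)\qquad\mbox{for every interval }B\,.
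$$
In particular, a limit which is a mixture of Poisson processes is itself Poisson.
\end{corollary}
\begin{proof}
By (\ref{eq:rescaled}) and the bound on the intensities, the first two moments of $\mathcal{X}_n(B)$ converge along the subsequence to those of $\mathcal{X}(B)$. The argument in Step 1 of the proof of Theorem \ref{thm:pois} shows that $\mathcal{X}$ has constant intensity, which we may assume to be positive. Theorem \ref{thm:main} gives $\Var(\mathcal{X}(B))\leq\ep\mathcal{X}(B)$. If equality holds for some $B$, then the proof of Theorem \ref{thm:pois}, applied along the subsequence, shows that $\mathcal{X}$ is Poisson. The final claim holds because mixed Poisson counts have variance at least their mean.
\end{proof}

\begin{example}
The critical power-law band matrices of Mirlin et al.\ \cite{mfdqs} have independent, centred Gaussian entries. The diagonal entries have a common fixed variance, and the off-diagonal variances decay like $|x-y|^{-2}$. These matrices are of the form (\ref{eq:model}), with $A$ the off-diagonal part, so Theorem \ref{thm:main} and Corollary \ref{cor:limits} apply at every energy and every bandwidth. In particular, the level compressibility $\limsup_{|B|\to\infty}\Var(\mathcal{X}(B))/\ep\mathcal{X}(B)$ of any local limit with positive intensity is at most 1.
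\end{example}

\appendix

\section{Proof of Lemma \ref{lem:coupling}}\label{app:coupling}

Let $H^{(x)}$ be $H$ with row and column $x$ deleted, and let $a_x$ be column $x$ of $A$ with its diagonal entry deleted. The Schur complement formula gives
$$
g_x(z)=\frac1{V_x-s_x(z)}\,,\qquad s_x(z)=z-A_{xx}+a_x^*(H^{(x)}-z)^{-1}a_x\,.
$$
The rational function $s_x$ does not depend on $V_x$. On the real line it is real, with $s_x'\geq1$ between its poles. Hence $\mu_x=\sum_jw_{xj}\delta_{\xi_j}$ consists of an atom of mass $1/s_x'(y)$ at each solution of $s_x(y)=V_x$. Changing variables on each interval between poles gives the spectral averaging formula
\begin{equation}\label{eq:average}
\int\mu_x(J)\rho(V_x)\,dV_x=\int_J\rho(s_x(y))\,dy\leq\beta|J|\,.
\end{equation}
Let $W^x$ be the count obtained on replacing $V_x$ by an independent copy. It has the law of $W$, does not depend on $V_x$, and satisfies $W\leq W^x+1$ by interlacing. Since $W=\sum_x\mu_x(J)$,
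$$
\ep[Wf(W)]\leq\sum_x\ep[\mu_x(J)f(W^x+1)]\leq\beta n|J|\,\ep f(W+1)\,.
$$
This is (\ref{eq:coupling}). The choices $f=1$ and $f(k)=(k-1)_+$ give (\ref{eq:wm}), and indicators of half-lines give (\ref{eq:relaxed}).

Taking powers in (\ref{eq:coupling}) shows by induction that $\|W_J\|_4\leq C$ when $|J|=1/n$. Partition $\RR$ into intervals $J_k$ of this length. Then
$$
\|\tr f(H)\|_4\leq C\sum_k\sup_{J_k}|f|\leq C\left(n\|f\|_1+\mathrm{TV}(f)\right)\,.
$$

\section{Proof of Lemma \ref{lem:scales}}\label{app:scales}

Put $U=\langle(\im m)^2\rangle_{\eta_0}^{1/2}$. Adding a real constant to $m$, we may assume that $m(i\eta_0+i\eta_1)$ is purely imaginary. The Poisson formula then gives
$$
\langle\re(m^2)\rangle_{\eta_0}=\re\big(m(i\eta_0+i\eta_1)^2\big)\leq0\,,
$$
so $\langle|m|^2\rangle_{\eta_0}\leq2U^2$. For $\eta\in[\eta_0,\eta_1]$ we have $|m(\cdot+i\eta)|\leq P_{\eta-\eta_0}|m(\cdot+i\eta_0)|$. A centred Cauchy density with scale in $[\eta_1,2\eta_1]$ is at most twice the one with scale $\eta_1$. Hence
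\begin{equation}\label{eq:3U}
\langle|m|\rangle_\eta\leq2\langle|m|\rangle_{\eta_0}\leq3U\,.
\end{equation}

Let $\chi=\im\Xi$. The Cauchy--Riemann equations give $\Xi'=(\partial_\eta+i\partial_y)\chi$ and $(\partial_\eta+i\partial_y)\overline m=0$. Therefore
$$
2\im m\,\im\Xi'=\re\left\{\overline m\,\Xi'-m\,\Xi'\right\}=\re\left\{\partial_\eta(\overline m\chi)+i\partial_y(\overline m\chi)-m\,\Xi'\right\}\,.
$$
Apply $\langle\cdot\rangle_\eta$ and integrate over $[\eta_0,\eta_1]$. The first term gives $\langle\overline m\chi\rangle_{\eta_1}-\langle\overline m\chi\rangle_{\eta_0}$, which has modulus at most $6\pi U$ by (\ref{eq:3U}).

For the second term we integrate by parts in $y$. The logarithmic derivative of the Cauchy weight is bounded by $1/\eta_1$, so $|\langle\partial_y(\overline m\chi)\rangle_\eta|\leq3\pi U/\eta_1$.

For the third term, the gradient estimate for bounded harmonic functions gives $|\Xi'(z)|\leq C/\im z$. Using the Poisson formula for both $m\,\Xi'$ and $m$,
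$$
|\langle m\,\Xi'\rangle_\eta|=|\langle m\rangle_\eta|\,|\Xi'(i\eta+i\eta_1)|\leq\frac{3CU}{\eta_1}\,.
$$
The range of integration has length less than $\eta_1$, and the lemma follows.

\end{document}
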